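# Exact Storage Rate of Gaussian Sequential Massive Random Access at Wyner–Ziv Rates, for Any Number of Previous Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Massive Random Access (SMRA), a server stores one bitstream for a source and sends each client a subset of the bits, chosen according to which of $M$ other sources the client holds. We ask how much must be stored if all $M$ subsets are to meet their Wyner–Ziv rate-distortion functions exactly. For Gaussian sources with memory that are diagonal in a common basis, the answer is the value of an explicit convex program, for every $M$ and all quadratic distortion targets. The encoder may see the side informations, provided that their correlations given the source are bounded away from $\pm1$. The converse rests on a structure theorem. If finitely many descriptions of a Gaussian vector have entropy rate $O(1/\gamma)$ given an observation of precision $\gamma$, then the coefficients of $1/\gamma$ in their joint entropy rates form a coverage function.

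## 1 Introduction

In SMRA [1, 2], a source $X$ is compressed once. A client holding a previously requested source $Y_j$ then receives part of the stored bits, without re-encoding. In the lossless i.i.d. case, each client can be served at its own optimal rate while the server stores only the largest of these rates. Dupraz, Maugey, Roumy and Kieffer [1] studied lossy coding of Gaussian sources with memory. They proposed a storage rate without a converse, and their scheme ties the distortions of the clients together.

We consider the following question. *If each client has its own distortion target and must be served at exactly its Wyner–Ziv rate, what is the least possible storage?*

The answer depends on the ways in which $M$ optimal descriptions of one Gaussian vector can overlap. One way is to quantize the source several times independently and give each quantization to a subset of the clients. Algebraic overlaps are also conceivable, such as three pairwise independent descriptions of which any two determine the third. We prove that only the first kind survives in the entropies that remain after a precise observation of the source. This determines the minimum storage for every $M$, for sources diagonal in a common basis and under the condition on the encoder stated in the abstract.

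Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 states and proves the results and gives examples.

## 2 Lossy SMRA at Wyner–Ziv rates

### 2.1 Notations

Rates are in nats. We fix one requested source $X\in\mathbb R^n$ and write $Y_j$, $j\in\mathcal J=\{1,\dots,M\}$, for the possible previous requests. The letter $T$ denotes a nonempty subset of $\mathcal J$. A *$j$-up-set* is a family of subsets of $\mathcal J$ that all contain $j$ and that is closed under taking supersets.

A set function $h$ is a *coverage function* if $h(A)=\sum_{C:\,C\cap A\neq\emptyset}\nu_C$ for some weights $\nu_C\ge0$.

In Theorem 4 and in the converse proofs, limits in $n$ are taken along a fixed nonprincipal ultrafilter, so that bounded sequences converge. A parameter that varies "slowly" with $n$ is chosen by the usual diagonal argument.

### 2.2 Source model

In a fixed orthonormal basis, the tuples $(X_i,Y_{1,i},\dots,Y_{M,i})$, $1\le i\le n$, are independent and centered Gaussian. Their variances are positive and bounded, and
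$$\operatorname{Var}(X_i\mid Y_{j,i})=\lambda_j(i/n).$$
Each spectrum $\lambda_j$ is bounded away from $0$ and is uniformly continuous on each of finitely many intervals $(t,t']$ partitioning $(0,1]$.

This is the frequency-domain form of the model in [1], with circulant covariance matrices in place of Toeplitz ones. All our statements concern this form.

A distortion target for client $j$ is specified by a water level $\theta_j>0$. Put
$$s_j=\Big(\frac1{\theta_j}-\frac1{\lambda_j}\Big)^+,\qquad D_j=\int_0^1\min(\theta_j,\lambda_j),\qquad R_j=\frac12\int_0^1\ln(1+\lambda_js_j).$$
Then $R_j$ is the Wyner–Ziv rate at mean squared error $D_j$ [3].

### 2.3 Coding scheme

We group the stored bits according to the set of clients that receive them. Unlike [1], we do not limit the number of groups to $M$.

**Definition 1.** A *code* stores one index $W_T\in\{1,\dots,e^{nr_T}\}$ for each $T$. Client $j$ estimates $X$ from $Y_j$ and $V_j=(W_T)_{T\ni j}$. The encoder is *blind* if it sees only $X$, and *informed* if it also sees all the $Y_j$.

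**Definition 2.** $S^*$ is the infimum of $\limsup_n\sum_Tr_T$ over sequences of codes in which, asymptotically, every client $j$ has rate $\sum_{T\ni j}r_T\le R_j$ and mean squared error at most $D_j$.

## 3 Storage and transmission rates: known bounds

For lossless coding of i.i.d. sources, the minimum storage is $\max_jH(X|Y_j)$ [2]. For Gaussian sources with memory and a common water level $\theta$, the storage expression of [1], read frequency by frequency, is
$$\frac12\int_0^1\max_j\ln^+(\lambda_j/\theta).\tag{1}$$

Without transmission constraints, the blind problem is that of Heegard and Berger [4]. Tian and Diggavi [5] solved its scalable version for a scalar memoryless Gaussian source and any number of decoders. In that case the side informations are totally ordered, which fails when spectra cross. Unal and Wagner [6] solved several unordered vector Gaussian cases, with two decoders and one message. We know of no published exact result on $S^*$ for crossing spectra and general $M$.

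Our achievability proof uses known ideas: nested binning [2, 5] and layers indexed by subsets [7, 8]. The new part is the converse. It must exclude structured codes, which do improve on such layered schemes in multiple description coding [9].

Several tools are borrowed. Gluing conditionally independent copies comes from Zhang and Yeung [10], and stabilizing conditional means by a weak extra observation comes from Montanari [11]. Lemma 5 uses the convexity argument of the HWI inequality [12] and the Föllmer drift [13]. Lemma 7 is an analogue of Hu's correlation inequality for convex functions [14]. The step from positive definiteness to coverage is classical [15].

## 4 Minimum storage for correlated Gaussian vectors

Given measurable functions $\mu_T\ge0$ on $(0,1]$ and a family $\mathcal U$ of sets, write
$$F_j(\mathcal U)=\frac12\int_0^1\ln\Big(1+\lambda_j\sum_{T\in\mathcal U}\mu_T\Big),\qquad r(\mathcal U)=\sum_{T\in\mathcal U}r_T .$$

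**Theorem 3.** *Consider the model of Section 2.2. Assume either that the encoder is blind, or that it is informed and $|\operatorname{corr}(Y_{j,i},Y_{j',i}\mid X_i)|\le\rho<1$ for all $n$, $i$ and $j\ne j'$. Then $S^*$ is the minimum of $\sum_Tr_T$ over numbers $r_T\ge0$ and functions $\mu_T\ge0$ such that, for every $j$,*
$$\sum_{T\ni j}\mu_T=s_j,\qquad\sum_{T\ni j}r_T=R_j,\qquad r(\mathcal U)\le F_j(\mathcal U)\ \text{ for every $j$-up-set }\mathcal U.\tag{2}$$

Here $\mu_T$ is the signal-to-noise ratio of a layer decoded by exactly the clients in $T$. The program is convex because $F_j(\mathcal U)$ is concave in $\mu$.

To state the structure theorem, partition $(0,1]$ into intervals $B_1,\dots,B_L$ of lengths $b_\ell$. Call $\gamma=(\gamma_1,\dots,\gamma_L)$ *admissible* if $\gamma_\ell\ge1/\operatorname{Var}X_i$ whenever $i/n\in B_\ell$. For such $\gamma$, let $Z_\gamma$ be an observation of the $X_i$ in independent Gaussian noises, with $\operatorname{Var}(X_i|Z_\gamma)=1/\gamma_\ell$ on band $\ell$.

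**Theorem 4.** *Let $X$ be as in Section 2.2. Let $W_1,\dots,W_K$ be finite-valued, of entropy $O(n)$, and jointly distributed with $X$ in any way. For $A\subseteq\{1,\dots,K\}$ put $\varphi_A(\gamma)=\lim H(W_A|Z_\gamma)/n$. Assume that $\varphi_{\{1,\dots,K\}}(\gamma)=O(\sum_\ell1/\gamma_\ell)$ as $\min_\ell\gamma_\ell\to\infty$. Then there are coverage functions $h_1,\dots,h_L$ such that, for all $A$ and all admissible $\gamma$,*
$$\varphi_A(\gamma)\le\sum_\ell\frac{b_\ell}2\ln\Big(1+\frac{h_\ell(A)}{\gamma_\ell}\Big).\tag{3}$$
*The two sides differ by $o(\sum_\ell1/\gamma_\ell)$ as $\min_\ell\gamma_\ell\to\infty$.*

Coverage is much stronger than the submodularity that all entropies satisfy. For example, it gives
$$h(1)+h(2)+h(3)-h(12)-h(13)-h(23)+h(123)\ge0,$$
which fails for two independent uniform bits and their sum modulo 2.

Sections 4.1 and 4.2 prove Theorem 3 from Theorem 4. Sections 4.3 to 4.5 prove Theorem 4.

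### 4.1 Proof of achievability

**Test channels.** Fix $(r,\mu)$ satisfying (2), and let $\mu_{T,i}$ be the mean of $\mu_T$ on $((i-1)/n,i/n]$. Put $U_{T,i}=\sqrt{\mu_{T,i}}\,X_i+G_{T,i}$, with independent standard Gaussian noises. Then $I(X;U_{\mathcal S}|Y_j)/n\to F_j(\mathcal S)$ for every family $\mathcal S$. All information densities below have variance $O(n)$.

**Code generation and encoding.** For each $T$, draw $\exp(I(X;U_T)+n\epsilon)$ codewords from the law of $U_T$. Select one with probability proportional to the likelihood that it gives to $X$. By soft covering [16], the resulting law is within $o(1)$ in total variation of an ideal one. In the ideal law, each $U_T$ comes from its test channel and sits at a uniform position among independent codewords.

Store as $W_T$ an independent random hash, of rate $r_T+(2^M+2)\epsilon$, of the selected positions in all layers $T'\supseteq T$.

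**Decoding.** The indices in $V_j$ depend only on layers containing $j$. For a nonempty family $\mathcal S$ of these layers, let $\mathcal S^c$ be its complement among them, and put
$$\imath_{\mathcal S}=\ln\frac{p(u_{\mathcal S}\mid u_{\mathcal S^c},y_j)}{\prod_{T\in\mathcal S}p(u_T)} .$$
Client $j$ seeks a tuple of codewords that matches $V_j$ and has $\imath_{\mathcal S}\ge E\imath_{\mathcal S}-n\epsilon$ for all $\mathcal S$.

**Probability of error.** The true tuple passes with probability $1-o(1)$. We have
$$E\imath_{\mathcal S}=\sum_{T\in\mathcal S}I(X;U_T)-I(X;U_{\mathcal S}\mid U_{\mathcal S^c},Y_j).$$
So the expected number of tuples that are wrong exactly on $\mathcal S$ and pass the thresholds is at most $\exp n(R_j-F_j(\mathcal S^c)+(2^M+1)\epsilon)$ for large $n$.

Let $\mathcal U$ consist of the sets $T\ni j$ that are contained in no member of $\mathcal S$. It is a $j$-up-set inside $\mathcal S^c$. Every other hash in $V_j$ is evaluated at a wrong argument, and their nominal rates sum to
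$$R_j-r(\mathcal U)\ge R_j-F_j(\mathcal S^c).$$
The error probability therefore vanishes.

**Distortion.** After decoding, the conditional variance is asymptotically $(1/\lambda_j+s_j)^{-1}=\min(\theta_j,\lambda_j)$. Fix the randomness so that all distortions are at most $D_j+\epsilon$ with probability $1-o(1)$. Projecting the estimates onto a ball of radius $C\sqrt n$, with $C$ large, makes the remaining event negligible in expectation. Finally let $\epsilon\to0$. ∎

### 4.2 Proof of the converse

Take codes as in Definition 2, and let $r_T$ be their limiting rates.

**Consequences of optimal transmission.** Fix $j$. Write $\lambda_i=\lambda_j(i/n)$ and $d_i=E\operatorname{Var}(X_i|V_j,Y_j)\le\lambda_i$. Then $\sum_id_i\le nD_j+o(n)$, and
$$nR_j+o(n)\ge H(V_j|Y_j)\ge I(V_j;X|Y_j)\ge\sum_i\tfrac12\ln(\lambda_i/d_i).$$
The function $\frac12\ln(\lambda_i/d)+d/(2\theta_j)$ is uniformly strongly convex on $(0,\lambda_i]$, with minimizer $d_i^*=\min(\theta_j,\lambda_i)$. Hence $\sum_i(d_i-d_i^*)^2=o(n)$, and the displayed inequalities are equalities up to $o(n)$. In particular, $\sum_{T\ni j}r_T=R_j$ and $H(V_j|X,Y_j)=o(n)$.

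Let $\mathcal T_j=\{T\ni j:|T|\ge2\}$. Since $V_j$ is incompressible given $Y_j$,
$$nr(\mathcal U)\le H(W_{\mathcal U}|Y_j)+o(n)\qquad(\mathcal U\subseteq\mathcal T_j).\tag{4}$$
Let $O_i=\sqrt{p_i}X_i+G_i$ be a further observation, with bounded $p_i$ and independent standard Gaussian noise. The maximum entropy bound gives $I(V_j;O|Y_j)\ge\sum_i\frac12\ln\frac{1+p_i\lambda_i}{1+p_id_i}$. Therefore
$$H(W_{\mathcal T_j}|Y_j,O)\le\sum_i\frac12\ln\Big(1+\frac{s_j(i/n)}{1/\lambda_i+p_i}\Big)+o(n).\tag{5}$$

**The informed encoder.** The entropic form of Gaussian hypercontractivity [17] states that
$$I(W;Y_j|X)+I(W;Y_{j'}|X)\le(1+\rho)\,I(W;Y_jY_{j'}|X)$$
for every $W$. For $W=W_T$ with $j,j'\in T$, both terms on the left equal $H(W_T|X)-o(n)$. Thus $U=(W_T)_{|T|\ge2}$ satisfies $H(U|X)=o(n)$.

Draw $\tilde U$ from $P_{U|X}$, conditionally independently of everything else. After rescaling, $\Omega=(Y_j,O)$ is a linear image of $X$ plus standard Gaussian noise, with $E|\Omega|^2=O(n)$. For a fixed subfamily of the indices, let $p_u$ and $\tilde p_u$ be the densities of $\Omega$ given that this subfamily of $U$, respectively $\tilde U$, equals $u$.

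The average of $D(p_u\|\tilde p_u)$ is at most $H(U|X)=o(n)$. Talagrand's inequality [18], $\mathsf W_2^2(P,\mathcal N(x,I))\le2D(P\|\mathcal N(x,I))$, applied given $(X,U)$, shows that $\mathsf W_2^2(p_u,\tilde p_u)$ also has average $o(n)$. By [19, Propositions 1 and 2], if $\tilde p$ is a convolution with $\mathcal N(0,I)$, the differential entropies satisfy
$$|\mathsf h(p)-\mathsf h(\tilde p)+D(p\|\tilde p)|\le C\Big(\int|x|^2(p+\tilde p)\Big)^{1/2}\mathsf W_2(p,\tilde p).$$
So replacing $U$ by $\tilde U$ changes the entropies in (4) and (5) by $o(n)$. We may therefore assume that $U$ is conditionally independent of the side informations given $X$.

**Construction of the layers.** Choose bands on which every $1/\lambda_j$ varies by at most $\epsilon$, and put $\gamma^j_\ell=\sup_{B_\ell}1/\lambda_j$. For $\gamma\ge\gamma^j$, the observation $Z_\gamma$ is equivalent to $(Y_j,O)$ with $p_i=\gamma_\ell-1/\lambda_i$.

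By (5) and subadditivity, Theorem 4 applies to $(W_T)_{|T|\ge2}$. Taking $\gamma_\ell=g\to\infty$ and the other coordinates equal to $g^2$ in (5) gives $h_\ell(\mathcal T_j)\le s_j+\epsilon$ on $B_\ell$. At $\gamma=\gamma^j$ we have $I(X;O|Y_j)=O(n\epsilon)$, so (4) and (3) give
$$r(\mathcal U)\le\sum_\ell\frac12\int_{B_\ell}\ln\big(1+\lambda_jh_\ell(\mathcal U)\big)+O(\epsilon)\qquad(\mathcal U\subseteq\mathcal T_j).$$

The weights of the coverage function $h_\ell$ are indexed by families $\mathcal P$ of sets. On $B_\ell$, let $\mu_T$ be the total weight of the families with union $T$. Then $\sum_{T\in\mathcal T_j}\mu_T=h_\ell(\mathcal T_j)$. If $\mathcal P$ meets a $j$-up-set $\mathcal U\subseteq\mathcal T_j$, then its union lies in $\mathcal U$. Hence $h_\ell(\mathcal U)\le\sum_{T\in\mathcal U}\mu_T$.

Let $\epsilon\to0$ and take a weak limit of the $\mu_T$ in $L^2$. The inequalities persist, because $F_j(\mathcal U)$ is concave and continuous in $\mu$. Finally set $\mu_{\{j\}}=s_j-\sum_{T\in\mathcal T_j}\mu_T\ge0$. The only remaining $j$-up-set consists of all sets containing $j$, and it satisfies (2) with equality. ∎

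### 4.3 Critical systems

A *system* is a sequence, indexed by $n$, consisting of:

- a random element $Z$, called the background;
- finitely many finite-valued variables $W=(W_1,\dots,W_K)$;
- a vector $m\in\mathbb R^d$ that is a function of $(Z,W)$;
- a scale $N>0$ with $E|m|^2=O(N)$.

Both $d$ and $N$ may depend on $n$. In the application, $Z$ is a precise observation of $X$, and $m$ is the further shift of the conditional mean caused by $W$.

Put $\langle f,g\rangle=\lim E[f\cdot g]/N$. A *feature* is a vector function of $(Z,W)$ of finite norm. The $\mathbb R^d$-valued features, taken modulo norm zero and completed, form a Hilbert space. For a set $A$ of variables, $P_A=E[\,\cdot\mid Z,W_A]$ is an orthogonal projection, and we put $m_A=P_Am$. Unions are written by juxtaposition.

In this section and the next, **$H$ and $I$ are conditioned on $Z$, multiplied by $2/N$, and taken in the limit.** The vectors $G,G'$ are fresh standard Gaussians. Define
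$$D(V|A)=\lim\tfrac2N\,E\,D\big(P_{V|Z,W_A}\,\|\,\mathcal N(0,I)\big),$$
$$\Delta(y|A)=D(y+G|A)=\|y\|^2-I(W;y+G|A),$$
and omit $A$ when it is empty. The I-MMSE formula [20] gives
$$\Delta(\sqrt r\,y|A)=\int_0^r\big\|E[y\mid Z,W_A,\sqrt t\,y+G]\big\|^2dt.\tag{6}$$
The limit in $n$ passes through the integral because the integrand is bounded and monotone.

**Lemma 5.** *Let $y,y'$ be features and $V$ a random vector.*

*(a) $\Delta(y|A)\le D(V|A)+2\langle\hat y,\,y+G-V\rangle$, where $\hat y=E[y\mid Z,W_A,y+G]$. In particular, $\Delta(\cdot|A)$ is continuous in norm.*

*(b) $\Delta(Ly|A)\le\Delta(y|A)$ for every linear contraction $L$ between Euclidean spaces. Also $\Delta(P_Ay)\le\Delta(y)$.*

*(c) If $y=P_Ay$ and $0\le r\le1$, then*
$$\Delta(y+y')\le\Delta(y)+2\|y+y'\|\Big(\sqrt{\Delta(\sqrt r\,y'|A)}+\sqrt{(1-r)\Delta(y'|A)}\Big).$$

*(d) $2\langle m_B,V\rangle-\|m_B\|^2\le I(B;V)+D(V)$.*

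*Proof.* (a) Let $\phi$ be the log-density of $y+G$ given $(Z,W_A)$, relative to $\mathcal N(0,I)$. It is convex, and $\nabla\phi(y+G)=\hat y$. So $\phi(y+G)\le\phi(V)+\hat y\cdot(y+G-V)$. The variational formula for divergence bounds $E\phi(V)$ by the divergence of $V$. Taking $V=y'+G$ gives continuity.

(b) The first claim is data processing. For the second, apply (a) without conditioning to $P_Ay$ and $V=y+G$. The inner product vanishes because $\hat y$ is a function of $(Z,W_A,G)$.

(c) Observe $ty'+\mathsf B_t$, where $\mathsf B$ is a Brownian motion with $\mathsf B_1=G$. Let $\hat y_t$ be the conditional mean of $y'$ given $(Z,W_A)$ and the observation up to time $t$. The innovation theorem gives $y'+G=\tilde G+\int_0^1\hat y_t\,dt$, with $\tilde G$ standard Gaussian and independent of $(Z,W_A)$. Apply (a) to $y+y'$ and $V=y+\tilde G$. Split the integral at $r$, and use Cauchy–Schwarz and (6).

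(d) This is the inequality $E\,D(P_{V|Z,W_B}\|\mathcal N(m_B,I))\ge0$. ∎

Call a system *critical* if $\Delta(m)=0$ and $H(W)=\|m\|^2$. Then $H(W|m+G)=0$, so $H(A)=I(W;m+G)-I(W;m+G|A)$. That is,
$$H(A)=\|m_A\|^2+\Delta(m-m_A|A).\tag{7}$$
Call $A$ *tight* if $H(A)=\|m_A\|^2$. A tight set $C$ allows three operations on critical systems.

- *Restriction* keeps only the variables in $C$ and uses the vector $m_C$. The result is critical by Lemma 5(b).
- *Conditioning* uses the background $(Z,W_C)$ and the vector $m-m_C$. The result is critical by (7).
- *Gluing* takes two critical systems that share $(Z,W_C,m_C,N)$, with $C$ tight in both. It makes them conditionally independent given $(Z,W_C)$ and uses the vector $m^1+(m^2-m_C)$.

In gluing, the two summands are orthogonal, so $H(W)=\|m\|^2$. Lemma 5(c) with $r=0$ gives $\Delta(m)=0$. A set contained in either part keeps its entropy and its vector $m_A$.

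A *refinement* of a critical system is a critical system with the same variables, a larger background $(Z,\zeta)$, vector $\sqrt\tau\,m$ and scale $\tau N$, where $\tau=\tau_n\in(0,1]$. We require every tight set to keep its value $H(A)$. We identify a feature $f$ with $\sqrt\tau f$. Norms are then unchanged, and $\|P_Af\|$ can only increase. By (7), tight sets stay tight and keep their vectors $m_A$.

Call a critical system *regular* if all sets are tight and, for all $A,B$ and all $r<1$,
$$\Delta\Big(\big(\sqrt r\,(m-m_A),\ \kappa(1-P_A)m_B\big)\,\Big|\,A\Big)=o(\kappa^2)\qquad(\kappa\to0).\tag{8}$$
The pair in (8) is a vector in $\mathbb R^{2d}$. Regularity is preserved by conditioning.

**Lemma 6.** *Every critical system has a regular refinement.*

*Proof.* Let $\mathbf f$ be the list of the vectors $m_B$ with $B$ tight. It includes $m$. The sum $\sum_A\sum_{f\in\mathbf f}\|P_Af\|^2$ is bounded over all refinements, and a diagonal argument gives a refinement that maximizes it. Work in this refinement.

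Fix $r<1$. Add $\sqrt r\,m+G$ to the background, and multiply the scale by $1-r$. For a tight set $A$,
$$I(A;\sqrt r\,m+G)=r\|m\|^2-r\|m-m_A\|^2=rH(A).$$
A further observation $\sqrt{1-r}\,m+G'$ gives information $(1-r)\|m\|^2$ about $W$, since the two observations together are equivalent to $m+G$. So this is again a refinement.

Adding also a noisy observation of $\kappa\mathbf f$ changes these identities by $O(\kappa^2)$. We therefore still get a refinement when $\kappa\to0$ slowly. By maximality, for $\alpha=(1-P_A)f$ and $f\in\mathbf f$,
$$\epsilon(\kappa):=\big\|E[\alpha\mid Z,W_A,\sqrt r\,m+G,\ \kappa\alpha+G']\big\|\to0\qquad(\kappa\to0).$$
Taking $f=m$ and using (6) and (7) shows that every $A$ is tight. For $f=m_B$, the chain rule and (6) bound the left side of (8) by $\kappa^2\epsilon(\kappa)^2$. A second application of the construction, now with all sets tight, gives (8) for every $B$. ∎

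Call a feature $g$ *positive* if $\Delta(m-tg)=o(t)$ as $t\downarrow0$.

**Lemma 7.** *In a regular system, the following hold for all $A,B$.*

*(a) If $g$ is positive, then $P_Ag$ is positive and $\langle m_B,g\rangle\ge0$.*

*(b) $(1-P_A)m_B$ is positive.*

*(c) $\frac12I(A;B)\le\langle m_A,m_B\rangle\le I(A;B)$, and $\|m_{AB}-m_A-m_B\|^2\le I(A;B)$.*

*Proof.* (a) Write $m-tP_Ag=P_A(m-tg)+(m-m_A)$. Lemma 5(b,c) gives $\Delta(m-tP_Ag)\le\Delta(m-tg)$. Lemma 5(d) with $V=m-tg+G$ gives $-2t\langle m_B,g\rangle\le\Delta(m-tg)$.

(b) Put $\alpha=(1-P_A)m_B$, $e=m-m_A$, $y=e-t\alpha$, $Y=y+G$ and $\hat y=E[y|Z,W_A,Y]$. Resample $y$ from its conditional law given $(Z,W_A,Y)$, and call the result $y^*$. Then $G^*=Y-y^*$ is standard Gaussian and independent of $(Z,W_A)$. Moreover $E[G^*|Z,W,Y]=Y-\hat y$, so $\langle m_B,G^*\rangle=\langle\alpha,y-\hat y\rangle$.

The vector $V=m_A+G^*$ has $D(V)=\Delta(m_A)=0$. Lemma 5(d) thus gives $\langle m_B,V\rangle\le\|m_B\|^2$, which reads $\langle\alpha,y-\hat y\rangle\le\langle\alpha,e\rangle$. Hence $-\langle\alpha,\hat y\rangle\le t\|\alpha\|^2$. Lemma 5(a) with $V=e+G$ now gives
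$$\Delta(y|A)\le2t^2\|\alpha\|^2.$$

Fix $r<r'<1$. For a large constant $C$, the vector $\sqrt r\,y$ is the image of $(\sqrt{r'}e,\,Ct\alpha)$ under a contraction. So $\Delta(\sqrt r\,y|A)=o(t^2)$ by (8). Applying Lemma 5(c) to $m_A+y$ gives
$$\limsup_{t\downarrow0}\Delta(m-t\alpha)/t\le2\|m\|\|\alpha\|\sqrt{2(1-r)}.$$
Let $r\to1$.

(c) Expanding the square gives $\|m_{AB}-m_A-m_B\|^2=2\langle m_A,m_B\rangle-I(A;B)$. It therefore suffices to prove $\langle m_A,m_B\rangle\le I(A;B)$.

Let $V=m_B+(1-t)(m-m_B)+G$ with $0<t<1$. Then $D(V)=0$ by Lemma 5(b,c). Tightness of $B$ and $AB$ gives $I(A;V|B)=(1-t)^2H(A|B)$. By Lemma 5(d),
$$2t\big(H(A)-\langle m_A,m_B\rangle\big)\ge H(A|V)\ge H(A|B,V)=(2t-t^2)H(A|B).$$
Divide by $2t$ and let $t\to0$. ∎

### 4.4 Correlation equals mutual information

**Proposition 8.** *In a critical system in which all sets are tight, $\langle m_A,m_B\rangle=I(A;B)$ for all $A,B$.*

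The proof finds a variable $F$ that removes almost all the dependence between $a=W_A$ and $b=W_B$, while barely changing $H(a|b)$ and $H(b|a)$. Put $\bar h=H(ab)$.

**An extremal system.** Let $\mathcal C$ be the class of critical systems on three variables $(a,b,F)$ in which all sets are tight and $H(a)$, $H(b)$, $H(ab)$, $\langle m_a,m_b\rangle$ have the given values. It contains a system with constant $F$. Fix $\Lambda\ge1$ and define
$$q_a=\|P_{bF}(m_{aF}-m_F)\|^2,\qquad q_b=\|P_{aF}(m_{bF}-m_F)\|^2,$$
$$\Phi=\Lambda\big[H(a|bF)+H(b|aF)\big]-I(a;b|F)+\tfrac18(q_a+q_b).$$
Since $q_a,q_b\le\bar h$, the function $\Phi$ is bounded on $\mathcal C$. Choose a system within $\eta\le1$ of the supremum. Comparison with constant $F$ gives
$$I(F;a|b)+I(F;b|a)\le(2\bar h+1)/\Lambda.\tag{9}$$
We show that $I_0=I(a;b|F)$ tends to $0$ with $\eta$. Below, $q_a$ and $q_b$ keep their values in this chosen system.

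**A cycle.** Glue $2k$ copies of the chosen system in a row, along the sets $\omega_iF$. This gives a path $\omega_0,\dots,\omega_{2k}$ whose vertices are alternately copies of $a$ and of $b$. Given $(Z,F)$ it is a Markov chain. All subsets of a triple $\omega_i\omega_{i+1}F$ are tight, and so is each interval of the path together with $F$.

Pass to a regular refinement. Glue it to a copy of itself along $\omega_0\omega_{2k}F$, and write $\omega'_i$ for the second path. Pass to a regular refinement again.

Both paths still have the Markov property given $F$, and they are conditionally independent given $\omega_0\omega_{2k}F$, in the sense that the corresponding mutual informations vanish. Indeed, these are identities between entropies of tight sets.

From now until the last step, **condition this final system on $F$**. Let $(x,y)$ be an edge of either path, and let $E$ be any set of variables. Put $z=P_{yE}m_x$. Lemma 7(a,b) gives
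$$\langle m_{xE}-m_x,z\rangle=\langle P_{yE}(1-P_x)m_{xE},\,m_x\rangle\ge0.$$
Together with Lemma 7(c), this yields
$$\|P_{yE}(m_{xE}-m_E)\|^2\ge2\langle m_{xE}-m_E,z\rangle-\|z\|^2\ge\|z\|^2-2I(E;x).$$

Let $q_x$ be $q_a$ or $q_b$ according to the type of $x$, and put $g_{xy}=\|P_{yE}m_x\|^2-q_x$. Then $g_{xy}\ge0$, since the conditioning has only grown. The triple $(x,y,FE)$ gives a member of $\mathcal C$, up to the order of $x$ and $y$. Near-maximality therefore gives
$$\begin{aligned}I(x;y)-I(x;y|E)&-\Lambda\big[I(E;x|y)+I(E;y|x)\big]\\&+\tfrac18\big[g_{xy}+g_{yx}-2I(E;x)-2I(E;y)\big]\le\eta.\end{aligned}\tag{10}$$

**Exponential decay.** Put $f_i=I(\omega_0;\omega_i)$, which is nonincreasing. Apply (10) with $E=\omega_0$ and $(x,y)=(\omega_i,\omega_{i+1})$. The Markov property gives
$$f_{i+1}-\Lambda(f_i-f_{i+1})-\tfrac12f_i\le\eta.$$
Thus $f_i\le\bar h\vartheta^i+2\eta$, where $\vartheta=(2\Lambda+1)/(2\Lambda+2)$. The same bound holds on both paths and from both ends.

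**Cutting the path.** Now take $E=\omega'_k$, the midpoint of the second path. It separates the endpoints, since $I(\omega_0;\omega_{2k}|E)=0$. Yet it says little about the first path:
$$I(E;\omega_0\cdots\omega_{2k})=I(E;\omega_0\omega_{2k})\le I(E;\omega_0)+I(E;\omega_{2k})\le\delta:=2\bar h\vartheta^k+4\eta.$$
By (10), every edge of the first path has $g_{xy}\le\epsilon:=8\eta+(16\Lambda+12)\delta$.

Write $u_i=m_{\omega_i}$, $v_i=m_{\omega_iE}-m_E$ and $Q_i=P_{\omega_iE}$. Let $0<i<2k$. Before the refinements, $u_{i-1}$ and $u_{i+1}$ had the same conditional mean given $\omega_i$, of squared norm $q=q_{\omega_{i+1}}$. Hence $\|Q_i(u_{i-1}+u_{i+1})\|^2\ge4q$, while $\|Q_iu_{i\pm1}\|^2\le q+\epsilon$.

The parallelogram law gives $\|Q_i(u_{i+1}-u_{i-1})\|^2\le4\epsilon$. Lemma 7(c) gives $\|v_i-u_i\|^2\le\delta\le\epsilon$ at every vertex. So
$$\|Q_i(v_{i+1}-v_{i-1})\|\le4\sqrt\epsilon.\tag{11}$$

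**An almost conserved quantity.** Let $\mathcal L$ be the closed span of the vectors $Rv_0$, where $R$ ranges over all finite products of the $Q_i$, including the empty product. We claim that $v_{2k}\perp\mathcal L$.

Apply Lemma 7 in the system conditioned further on $E$. Part (c) gives $\langle v_0,v_{2k}\rangle=0$. Parts (a) and (b) show that both terms on the right of
$$\langle Rv_0,v_{2k}\rangle=\langle v_0,R^*Q_iv_{2k}\rangle+\langle v_0,R^*(1-Q_i)v_{2k}\rangle$$
are nonnegative. So $\langle Rv_0,v_{2k}\rangle=0$ implies $\langle Q_iRv_0,v_{2k}\rangle=0$, and the claim follows by induction.

The orthogonal projection $\Pi$ onto $\mathcal L$ commutes with each $Q_i$, because $\mathcal L$ is invariant under the self-adjoint operator $Q_i$. Put $\psi_i=\langle\Pi v_i,v_{i+1}\rangle$. By the claim and Lemma 7(c),
$$\psi_{2k-1}=0,\qquad\psi_0=\langle v_0,v_1\rangle\ge\tfrac12I(\omega_0;\omega_1|E)\ge\tfrac12(I_0-\delta).$$
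Since $Q_iv_i=v_i$, we also have
$$\psi_i-\psi_{i-1}=\langle\Pi v_i,\,Q_i(v_{i+1}-v_{i-1})\rangle.$$
Summing, and using (11) and $\|v_i\|^2\le\bar h$, we obtain
$$I_0\le\delta+16k\sqrt{\bar h\epsilon}.$$
For fixed $\Lambda$, the right side is $O(k\sqrt{\vartheta^k+\eta})$. Choose $k$ large and then $\eta$ small, so that $I_0\le1/\Lambda$.

**Last step.** Return to the chosen system $(a,b,F)$, without conditioning. Put
$$e=m_{ab}-m_a,\quad f=m_{ab}-m_b,\quad e'=m_{abF}-m_{aF},\quad f'=m_{abF}-m_{bF}.$$
Apply Lemma 7(c) in a regular refinement, conditioned in turn on $a$, on $b$ and on $F$. It gives
$$\|e-e'\|^2\le I(F;b|a),\qquad\|f-f'\|^2\le I(F;a|b),\qquad|\langle e',f'\rangle|\le I_0.$$
By (9),
$$|\langle e,f\rangle|\le1/\Lambda+2\sqrt{\bar h(2\bar h+1)/\Lambda}.$$
But $\langle e,f\rangle=\langle m_a,m_b\rangle-I(a;b)$ has the same value throughout $\mathcal C$. Let $\Lambda\to\infty$. ∎

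### 4.5 Proof of Theorem 4

**The limiting precisions.** Let $d_{A,\ell}(\gamma)$ be the limiting average of $E\operatorname{Var}(X_i|W_A,Z_\gamma)$ over band $\ell$. Put $\sigma_{A,\ell}=1/d_{A,\ell}-\gamma_\ell\ge0$. The maximum entropy bound gives
$$\varphi_A(\gamma)\ge\sum_\ell\frac{b_\ell}2\ln\Big(1+\frac{\sigma_{A,\ell}(\gamma)}{\gamma_\ell}\Big).\tag{12}$$

The function $\sigma_{A,\ell}$ is nondecreasing in every coordinate. This is clear for the coordinates other than $\ell$. Raising $\gamma_\ell$ by $t$ adds a new observation, and combining it linearly with the old estimate reduces the error from $d$ to at most $d/(1+td)$ (compare the variance-drop lemma of [6]).

By (12) and the hypothesis, $\sigma_{A,\ell}$ is bounded. Let $h_\ell(A)$ be its supremum, which is also its limit as $\min_\ell\gamma_\ell\to\infty$. Since $\varphi_A$ vanishes at infinity, the I-MMSE formula gives
$$\varphi_A(\gamma)=\int_0^\infty\sum_\ell\frac{b_\ell}2\Big(\frac1{\gamma_\ell+t}-d_{A,\ell}(\gamma+t\mathbf 1)\Big)dt .$$
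Using $\sigma_{A,\ell}\le h_\ell(A)$ proves (3). Comparison with (12) proves the estimate on the difference.

**A critical system.** Fix $\ell$. Take $\gamma_\ell=g$ and all other coordinates equal to $g^2$, and put $Z=Z_\gamma$. Let $\xi$ be the band-$\ell$ part of $\sqrt g\,(X-E[X|Z])$, which is standard Gaussian given $Z$. Put $m=E[\xi|Z,W]$ and $N=nb_\ell/g$.

Let $g\to\infty$ slowly. By (3) and (12), the normalized entropy $H(A)$ equals $h_\ell(A)$. Also
$$\|m_A\|^2=\lim_{g\to\infty}\frac{g\,\sigma_{A,\ell}}{g+\sigma_{A,\ell}}=h_\ell(A).$$
Before normalization,
$$H(W|Z)\ge I(W;\xi|Z)=\tfrac12E|m|^2+E\,D\big(P_{\xi|Z,W}\,\|\,\mathcal N(m,I)\big),$$
so the last term is $o(N)$. Talagrand's inequality then gives a coupling with $\|m+G-\xi\|=0$ and $G$ independent of $(Z,W)$. Lemma 5(a) with $V=\xi$ gives $\Delta(m)=0$. The system is thus critical, and all its sets are tight.

**Coverage.** Put $c(A)=H(W)-H(A)$. Proposition 8 gives $\langle m-m_A,m-m_B\rangle=c(A\cup B)$. For a set $C$ with complement $\bar C$, expanding the square therefore gives
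$$\nu_C:=\sum_{B\subseteq C}(-1)^{|B|}c(\bar C\cup B)=\Big\|\sum_{B\subseteq C}(-1)^{|B|}(m-m_{\bar C\cup B})\Big\|^2\ge0.$$
Here we used $\sum_{B'\cup B''=B}(-1)^{|B'|+|B''|}=(-1)^{|B|}$. Möbius inversion gives $c(A)=\sum_{C\cap A=\emptyset}\nu_C$. Hence
$$h_\ell(A)=c(\emptyset)-c(A)=\sum_{C\cap A\ne\emptyset}\nu_C.\qquad∎$$

### 4.6 Examples

**Two previous requests.** The best choice in (2) is $\mu_{\{1,2\}}=\min(s_1,s_2)$, so
$$S^*=R_1+R_2-\min_{j=1,2}\frac12\int_0^1\ln\big(1+\lambda_j\min(s_1,s_2)\big).$$

**One poorly predicted band per request.** Take a common water level $\theta<\lambda_-<\lambda_+$, and split $(0,1]$ into $M$ equal bands. Let $\lambda_j=\lambda_+$ on band $j$ and $\lambda_j=\lambda_-$ elsewhere. All clients have the same rate $R$. With $w=1/\lambda_--1/\lambda_+$, we show that
$$\lim_{M\to\infty}(S^*-R)=\theta w/2.\tag{13}$$

For the lower bound, apply (2) to the up-set $\{T\ni j:|T|>t\}$ and use $-\ln(1-x)\ge x$. This gives
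$$\sum_{T\ni j,\,|T|\le t}r_T\ \ge\ \frac\theta2\int_0^1\sum_{T\ni j,\,|T|\le t}\mu_T.$$
Multiply by $1/(t(t+1))$ and sum over $j$ and $1\le t<M$. Since $\sum_T\mu_T\ge\max_js_j$,
$$\sum_Tr_T-R\ \ge\ \frac\theta2\int_0^1\sum_T\mu_T\Big(1-\frac{|T|}M\Big)\ \ge\ \frac{\theta w}2\Big(1-\frac1M\Big).$$

For the upper bound, let $M$ be large, $t=\lceil\sqrt M\rceil$ and $x=w(M-1)/(M-t)$. On band $\ell$, spread the precision $x$ evenly over the $t$-sets containing $\ell$, and give the remaining $s_\ell-x$ to $\mathcal J$. Then $\sum_{T\ni j}\mu_T=s_j$, and
$$\beta:=R-F_j(\{\mathcal J\})=(1+o(1))\,\frac{\theta wt}{2M}.$$
Set $r_{\mathcal J}=R-\beta$, and give every $t$-set the rate $\beta/\binom{M-1}{t-1}$.

On families $\mathcal S$ of $t$-sets containing $j$, the function $F_j(\{\mathcal J\}\cup\mathcal S)-F_j(\{\mathcal J\})$ is submodular and invariant under a transitive group. Its base polytope therefore contains the uniform vector, which verifies (2). The storage is $R-\beta+\beta M/t$, and (13) follows.

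In this example the excess of (1) over $R$ tends to $\frac12\ln(\lambda_+/\lambda_-)$, which is unbounded in $\lambda_+$, whereas (13) stays below $1/2$ nat. For $\theta=1$, $\lambda_-=2$ and $\lambda_+=8$, the two limits are $1$ bit and about $0.27$ bit. So (1) is not the minimum in general, and the lossless rule $S^*=\max_jR_j$ also fails.

## 5 Conclusion

For Gaussian sources diagonal in a common basis, the least storage compatible with Wyner–Ziv transmission is given by the convex program (2), for any number of previous requests and any distortion targets. Independent Gaussian layers with joint binning attain it. Showing the side informations to the encoder does not lower it when their correlations given the source are bounded away from $\pm1$.

The converse uses exact optimality of the transmissions and gives no rate of convergence. It leaves open the storage needed when clients accept a positive excess rate, and the informed case with perfectly correlated side informations.
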